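# Two-Sided Leverage Score Sampling for Faster Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d>0$, and let $m_i$ be the largest number of nonzero entries in an $i\times i$ submatrix of $A$. We solve $\min_x\frac12\|Ax-b\|^2$ to relative accuracy $\epsilon$ in time
$$\widetilde O\Big(\big(\mathrm{nnz}(A)+\max_i\, m_i\sigma_i/\sigma_d\big)\log\epsilon^{-1}\Big).$$
Up to polylogarithmic factors this is never worse than the running time of Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford. A version using fast matrix multiplication also subsumes the regression bound of Dereziński and Sidford, and attains the endpoint at which their method loses a subpolynomial factor. On some matrices it takes $\widetilde O(d^{3/2})$ time while both earlier bounds are $\Omega(d^2)$.

The algorithm samples rows and columns together inside a lazy repeated squaring scheme, whose errors add across levels instead of multiplying. We also show that each ratio $\sigma_i/\sigma_d$ may be replaced by its infimum over all rescalings of the columns.

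## 1 Introduction

Least squares regression asks for the vector $x$ that brings $Ax$ closest to a target $b$. The fastest iterative methods for it work with small samples of the rows of $A$, and they pay for every nonzero entry of every row they touch. In this paper we show that the columns can be sampled at the same time, so that most of the work is done on small sparse submatrices.

**Definition 1 (The Regression Problem).** The input is $b\in\mathbb R^n$ and a matrix $A\in\mathbb R^{n\times d}$ of rank $d$ with nonzero rows $a_1,\dots,a_n$. The goal is to find the minimizer $x_*$ of $\frac12\|Ax-b\|^2$.

**Definition 2 (Regression Algorithm).** A *$\mathcal T(A)$-time regression algorithm* takes $b$, a point $x_0$ and $\epsilon\in(0,\frac12)$. With high probability it runs in time $O(\mathcal T(A)\log\epsilon^{-1})$ and returns $y$ with
$$\|A(y-x_*)\|^2\le\epsilon\|A(x_0-x_*)\|^2 .$$

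**Definition 3 (Regularity Parameters).** Write $\sigma_1\ge\dots\ge\sigma_d$ for the singular values of $A$, and put
$$r_i=\sigma_i/\sigma_d,\qquad \kappa=r_1^2,\qquad \kappa_{\rm sum}=\sum_i r_i^2 .$$
Let $s$ be the largest number of nonzeros in a row. Let $m_i=m_i(A)$ be the largest number of nonzeros in an $i\times i$ submatrix.

We count exact arithmetic operations. The notation $\widetilde O$ hides powers of $\log(2n\kappa)$, and $\omega>2$ is any exponent for which $k\times k$ matrices can be inverted in time $O(k^\omega)$.

### 1.1 Previous Results

Let $\ell_i=a_i^\top(A^\top A)^{-1}a_i$ be the leverage score of row $i$. Following [DS25], let $\bar\kappa_{k,p}=\big(\frac1{d-k}\sum_{i>k}r_i^p\big)^{1/p}$.

**Theorem 4 (Previous Regression Running Times).** *There are regression algorithms with the following running times.*

1. $\widetilde O(\mathrm{nnz}(A)\sqrt\kappa)$, *by conjugate gradient.*
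2. $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ [CW13, LMP13, CLM+15].
3. $\widetilde O\big(\mathrm{nnz}(A)+s\big(d+\sum_i\|a_i\|\sqrt{\ell_i}/\sigma_d\big)\big)$, *which is* $\widetilde O(\mathrm{nnz}(A)+s\sqrt{d\kappa_{\rm sum}})$ [AKK+17].
4. $\widetilde O(\mathrm{nnz}(A)+k^\omega+d^2\bar\kappa_{k,p})$, *for any $k<d$ and constant $p>1/2$* [DS25].

Item 3 is the main theorem of Agarwal et al. (Their statement displays $\ell_i$, but their proof gives $\sqrt{\ell_i}$.) Item 4, due to Dereziński and Sidford, improves on a line of work that includes [MNS+18]. It tolerates much larger leading singular values than item 3, but it always costs at least $d^2$. At $p=1/2$ their method loses a further subpolynomial factor.

Other bounds use different information and are incomparable with ours in general. Examples are the $O(d\cdot\mathrm{nnz}(A))$ finite termination bound for conjugate gradient and bounds in terms of numerical sparsity [GS18].

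### 1.2 Our Results

For a nonnegative sequence $x=(x_1,\dots,x_d)$, define
$$\Phi_A(x)=\min_{k\ge1}\Big\{k^\omega+\max_{k\le i\le d}\big(m_i(A)+ik\big)x_i\Big\},$$
where $k$ is an integer and an empty maximum is zero.

**Theorem 5 (Improved Regression Running Time).** *There is a $\mathcal T(A)$-time regression algorithm with $\mathcal T(A)=\widetilde O(\mathrm{nnz}(A)+\Phi_A(r))$. In particular,*
$$\mathcal T(A)=\widetilde O\Big(\mathrm{nnz}(A)+\max_i\, m_i\frac{\sigma_i}{\sigma_d}\Big).\tag{1}$$

Bound (1) is the case $k=1$, since a matrix of rank $d$ has $m_i\ge i$. The algorithm does not need to know $k$ or the numbers $m_i$.

Theorem 5 implies every item of Theorem 4. Items 1 and 2 follow from $m_i\le\mathrm{nnz}(A)$ and from the choice $k=d+1$. For item 3, use $m_i\le si$ and Cauchy–Schwarz:
$$\max_i m_i\sigma_i\le s\sum_i\sigma_i=s\sum_i a_i^\top(A^\top A)^{-1/2}a_i\le s\sum_i\|a_i\|\sqrt{\ell_i}.\tag{2}$$
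For item 4, evaluate $\Phi_A$ at $2k+1$ and use $m_i\le i^2$. For $i>2k$,
$$i^2r_i\le4(i-k)^2r_i\le4\Big(\sum_{l>k}\sqrt{r_l}\Big)^2\le 4d^2\bar\kappa_{k,1/2}.$$
Thus item 4 also holds at $p=1/2$ with only polylogarithmic overhead.

There is a gain even in the coarse parameters of [AKK+17]. Since $r_i\le\sqrt{\kappa_{\rm sum}/i}$ and $m_i\le\mathrm{nnz}(A)^{3/4}(i^2)^{1/4}$, we obtain
$$\mathcal T(A)=\widetilde O\Big(\mathrm{nnz}(A)+\min\big\{s\sqrt d,\ \mathrm{nnz}(A)^{3/4}\big\}\sqrt{\kappa_{\rm sum}}\Big).$$

The improvement can be polynomial even when all rows and columns are equally sparse. Let the support of $A\in\mathbb R^{d\times d}$ be the incidence graph of a projective plane. Then $s=\Theta(\sqrt d)$, and $m_i=O(i^{3/2})$ because the graph has no four-cycle [KST54]. Suppose $r_i=\Theta((d/i)^{3/2})$. Such matrices exist: put the prescribed values on a perfect matching and small values on the other edges. Bound (1) is then $\widetilde O(d^{3/2})$, which is nearly linear in the input size. All four bounds of Theorem 4 are $\Omega(d^2)$, and so is the intermediate bound $s\sum_ir_i$ from (2).

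Changing the units of the features gives an equivalent regression problem, but it changes the ratios $r_i$. Our second result removes this dependence. Let
$$r_i^*=\inf_{C\text{ positive diagonal}}\ \frac{\sigma_i(AC)}{\sigma_d(AC)},$$
where a different $C$ may be used for each $i$.

**Theorem 6 (Optimally Rescaled Features).** *There is a $\mathcal T(A)$-time regression algorithm with $\mathcal T(A)=\widetilde O(\mathrm{nnz}(A)+\Phi_A(r^*))$. No scaling is given to the algorithm.*

Normalizing the columns does not achieve this. Take $d/2$ diagonal blocks of size $2\times2$ with unit columns, where block $i$ has smallest singular value $i/d$. Then $\Phi_A(r)=\Omega(d^2)$. Multiplying block $i$ by $d/i$ shows that $\Phi_A(r^*)=O(d)$.

The closest earlier result is that of Jambulapati et al. [JLM+23]. They find a scaling within a constant factor of $r_1^*$ in time $\widetilde O(\mathrm{nnz}(A)(r_1^*)^3)$. Their results for averaged condition numbers assume a conjectured semidefinite programming solver.

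The polylogarithmic factors in both of our theorems are large, and we have not optimized them.

### 1.3 Our Approach

Regression reduces to solving systems in the normal matrix
$$H=\begin{pmatrix}I&B\\-B^\top&I\end{pmatrix},$$
where $B$ is a multiple of $A$. Each coordinate of $H$ is a row or a column of $B$, so sampling coordinates selects a submatrix.

We use one sample for each scale $u=2,4,8,\dots$. The submatrix at scale $u$ represents the singular values above $u$, and it is applied about $u$ times. The idea of a recursion that shrinks both dimensions comes from [DS25], who alternate between sketched primal and dual problems. Their recursion loses at least a constant factor at each level. To prove (1) we must avoid this loss, because every level may cost the same.

Our recursion is the Newton–Schulz step $Y\mapsto 2Y-Y^2$ [Sch33], which squares $I-Y$. We replace $Y^2$ by $YWY$ for a diagonal sampling matrix $W$. We also multiply each step by $1-\gamma$, where $1/\gamma$ is logarithmic, and this makes the squaring lazy. Sparsified squaring and lazy squaring both come from Laplacian solvers [PS14, CKP+17]. Here the squares are never formed, and each level makes exactly two recursive calls. The main step of the analysis constructs a sequence of norms in which the linearized step does not expand errors.

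The sampling probabilities are computed as in [AKK+17], by decreasing a regularizer [LMP13] and using random projections [SS08].

### 1.4 Paper Organization

Section 2 fixes notation and recalls three standard tools. Section 3 gives the solver assuming score estimates. Section 4 computes the estimates and proves Theorem 5. Section 5 contains the two proofs deferred from Section 3, and Section 6 proves Theorem 6.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $X[S]$ for a principal submatrix. Functions of normal matrices act on their eigenvalues.

The letter $B$ denotes a matrix of any rank with $d$ columns, padded with zero rows so that it has at least $d$ rows. Every such $B$ below has dimensions and norm polynomially bounded in $2n\kappa$. The integer $L$ is a sufficiently large constant multiple of $\log(2n\kappa)$. "W.h.p." means with probability $1-2^{-\Omega(L)}$. We take union bounds over $\mathrm{poly}(L)$ such events without comment.

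A *solver* for $X$ of cost $T$ is a deterministic procedure which, for every $v$ and $\xi\in(0,\frac12)$, returns $x$ with $\|x-X^{-1}v\|\le\xi\|v\|$ in time $O(T\log\xi^{-1})$. We *obtain a solver in time $T$* if w.h.p. we construct one of cost $T$ in time $O(T)$.

**Lemma 7 (Sampling).** *Suppose vectors $v_p$ of dimension at most $2^L$ satisfy $\sum_pv_pv_p^\top\preceq I$. Let $\tilde\tau_p\ge\|v_p\|^2$ and $\xi\in(0,1)$. Put $\pi_p=\min\{1,C_0L\xi^{-2}\tilde\tau_p\}$ for a large constant $C_0$. Let $W=\mathtt{Sample}(\tilde\tau,\xi)$ be diagonal with independent entries, where $W_{pp}=1/\pi_p$ with probability $\pi_p$ and $W_{pp}=0$ otherwise. Then w.h.p.*
$$\Big\|\sum_p(W_{pp}-1)v_pv_p^\top\Big\|\le\xi,\qquad \mathrm{nnz}(W)=O\Big(L\xi^{-2}\Big(1+\sum_p\tilde\tau_p\Big)\Big).$$

*Proof.* Each summand has norm at most $\xi^2/(C_0L)$, and so does the sum of their second moments. The matrix Bernstein inequality [Tro12] gives the first claim. A Chernoff bound gives the second. ∎

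**Lemma 8 (Row Norms [Ach03, SS08]).** *Let $X$ have dimensions and norm $2^{O(L)}$, and squared row norms $y_p$. From $O(L\xi^{-2})$ products $Xv$, each computed to accuracy $2^{-O(L)}\|v\|$, we can w.h.p. find $\tilde y$ with $|\tilde y_p-y_p|\le\xi y_p+2^{-3L}$ for all $p$.*

This is the Johnson–Lindenstrauss lemma with random sign vectors. The additive term accounts for the inexact products.

**Lemma 9 (Preconditioning).** *Let $M,P$ be positive definite, with eigenvalues in $[2^{-O(L)},2^{O(L)}]$ and $\frac13P\preceq M\preceq3P$. If $P^{-1}$ is applied by a solver with accuracy $2^{-O(L)}$, the step*
$$x\leftarrow x+\tfrac13P^{-1}(v-Mx)$$
*multiplies $\|M^{1/2}(x-M^{-1}v)\|$ by at most $9/10$.*

*Proof.* The exact step multiplies it by at most $8/9$. The solver's error is proportional to the residual, so it adds a term that can be made a negligible multiple of the current error. ∎

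## 3 Regression Algorithm Given Score Estimates

Fix $B\in\mathbb R^{n'\times d}$. In this section $\sigma_i$ and $m_i$ refer to $B$. Put $N=n'+d$ and
$$J=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},\qquad H=I+J .$$
The matrix $H$ is normal and its eigenvalues have real part $1$. The lower right block of $H^{-1}$ is $(I+B^\top B)^{-1}$.

**Definition 10 (Two-Sided Scores).** For $u\ge1$, let $P_u=\min\{I,(H^\top H)^{1/2}/u\}$. The *score of coordinate $p\in[N]$ at scale $u$* is $\tau_p(u)=(P_u)_{pp}$.

Throughout, we set
$$\gamma=\frac1{10L},\qquad c=250,\qquad \delta=\frac{\gamma^3}{2c^4}.$$
The largest scale is a parameter $t=2^K$ with $1\le K\le L$.

> **Algorithm 1:** $\mathtt{SolveUsingScores}(B,t,\tilde\tau)$
>
> 1. For $0\le j<K$, draw $W_j=\mathtt{Sample}(\tilde\tau(t/2^j),\delta\gamma/c)$. Let $S_j$ be the union of the supports of $W_0,\dots,W_j$. Make $L$ independent draws of the whole sequence, and keep the one minimizing $\Gamma=\sum_{j<K}2^{K-j}\,\mathrm{nnz}(H[S_j])$.
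> 2. Compute $X_0=t^{-1}\big(tW_0[S_0]^{-1}+H[S_0]\big)^{-1}$, padded with zeros. Put $\beta_j=(2-2\gamma)^j/t$.
> 3. Define $X_{j+1}$ implicitly. To apply it to $v$, compute $x=X_jv$ and $y=W_j(\beta_jv-Hx)$, and return $(1-\gamma)(2x+\beta_jy-X_jHy)$.
> 4. To solve $Hx=v$, start from $x=0$ and repeat $x\leftarrow x+(\beta_KI-HX_K)(v-Hx)$.

The matrix inverted in step 2 has positive definite symmetric part, so it is invertible. The next two lemmas control the convergence and the cost. Both are proved in Section 5.

**Lemma 11 (Stability).** *Suppose $\|P_u^{1/2}(W_j-I)P_u^{1/2}\|\le\delta\gamma/c$ for all $j<K$, where $u=t/2^j$. Define*
$$\hat Y_0=(tH^{-1}+W_0)^{-1},\qquad \hat Y_{j+1}=(1-\gamma)(2\hat Y_j-\hat Y_jW_j\hat Y_j).$$
*Then $\|I-\hat Y_K\|\le1-\gamma/(2c)$.*

**Lemma 12 (Sampled Sparsity).** *For every $u\ge1$,*
$$u\Big(\sum_p\tau_p(u)+\sum_{B_{pq}\ne0}\tau_p(u)\,\tau_{n'+q}(u)\Big)=O\Big(N+\mathrm{nnz}(B)+L\max_i m_i\min\{u,\sigma_i\}\Big).$$

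**Theorem 13.** *Suppose $\tau_p(u)\le\tilde\tau_p(u)\le75\,\tau_p(u)$ for all $p$ and $u=2,4,\dots,t$. Let $R=1+N/t+\sum_i\min\{1,\sigma_i/t\}$. Then Algorithm 1 obtains a solver for $H$ in time $\widetilde O(\mathcal C_t(B))$, where*
$$\mathcal C_t(B)=N+\mathrm{nnz}(B)+\max_i m_i\min\{t,\sigma_i\}+R^\omega+tR^2 .$$

*Proof.* Apply Lemma 7 to the columns of $P_u^{1/2}$. W.h.p. every draw in step 1 satisfies the hypothesis of Lemma 11 and has $|S_0|=\widetilde O(1+\operatorname{tr}P_t)=\widetilde O(R)$.

We claim that
$$\hat Y_j=\beta_jH-HX_jH.\tag{3}$$
For $j=0$ this is the Woodbury identity. If (3) holds for $j$, then
$$\hat Y_jW_j\hat Y_j=H(\beta_jI-X_jH)W_j(\beta_jI-HX_j)H .$$
Step 3 defines
$$X_{j+1}=(1-\gamma)\big[2X_j+(\beta_jI-X_jH)W_j(\beta_jI-HX_j)\big],\tag{4}$$
so (3) holds for $j+1$.

By (3), each iteration of step 4 multiplies the error $x-H^{-1}v$ by $I-\hat Y_K$. Since $\|H^{-1}\|\le1$, Lemma 11 shows that $O(L\log\xi^{-1})$ iterations give accuracy $\xi$.

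We now bound the cost. By (4) and induction, $X_j$ and $X_{j+1}$ vanish outside $S_j\times S_j$. In step 3, each product with $H$ therefore has an input supported on $S_j$, and only its entries in $S_j$ are used. We order the coordinates so that the sets $S_j$ are prefixes, and we extract the matrices $H[S_j]$ once. Applying $X_{j+1}$ then takes two applications of $X_j$ and $O(1+\mathrm{nnz}(H[S_j]))$ further operations. Hence applying $X_K$ costs $O(\Gamma+t(1+|S_0|^2))$.

Consider a single draw. The events $p\in S_j$ are independent over $p$. Because scores are nonincreasing in the scale, $\Pr[p\in S_j]=\widetilde O(\tau_p(t/2^j))$. Lemma 12 therefore gives
$$\mathbb E\,\Gamma=\widetilde O\big(N+\mathrm{nnz}(B)+\max_im_i\min\{t,\sigma_i\}\big).$$
By Markov's inequality, w.h.p. the best of the $L$ draws has $\Gamma\le2\,\mathbb E\,\Gamma$. Finally, step 1 takes time $\widetilde O(N+\mathrm{nnz}(B))$ and step 2 takes time $\widetilde O(R^\omega)$. ∎

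## 4 Regression Algorithm Without Score Estimates

The scores of Definition 10 are, up to constants, weighted sums of the ridge leverage scores [AM15] of $B$ and $B^\top$. Those can be estimated using solvers for smaller multiples of $B$. We first treat matrices with few rows. Write $\Psi(B)=\Phi_B\big((1+\sigma_i(B))_{i\le d}\big)$.

**Lemma 14.** *If $B$ has $\widetilde O(d)$ rows, we obtain a solver for $I+B^\top B$ in time $\widetilde O(\mathrm{nnz}(B)+\Psi(B))$.*

*Proof.* For $\sigma\ge0$ and a power of two $u\ge2$,
$$\tfrac15\min\{u,\sqrt{1+\sigma^2}\}\ \le\ 1+\sum_{w=2,4,\dots,u}\frac{w\sigma^2}{\sigma^2+w^2}\ \le\ 5\min\{u,\sqrt{1+\sigma^2}\}.\tag{5}$$
The upper bound holds because the middle expression is at most $2u$ and at most $1+4\sigma$. The lower bound is immediate for $\sigma\le2$. For $\sigma>2$, the largest $w\le\min\{u,\sigma\}$ contributes at least $\min\{u,\sigma\}/4$.

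Let $\rho_p(w)$ be the squared norm of row $p$ of $I-(I+J/w)^{-1}$. It is the $p$th diagonal entry of $J^\top J(J^\top J+w^2I)^{-1}$. By (5), the number
$$\frac1u\Big(1+\sum_{w=2,4,\dots,u}w\rho_p(w)\Big)$$
is within a factor $5$ of $\tau_p(u)$. Given solvers for $I+J/w$ with $w=2,4,\dots,t$, Lemma 8 estimates this number to relative error $1/2$. The leading $1$ absorbs the additive errors. Ten times the estimate meets the hypothesis of Theorem 13, which then gives a solver for $I+J$.

Fix $t$. For $w\ge2^L$, the Neumann series is a solver for $I+J/w$. Apply the preceding paragraph to $B/2^{L-1},B/2^{L-2},\dots,B$ in turn. Dividing $B$ by a number greater than one does not increase $\mathcal C_t$. So we obtain a solver for $H$, and hence for $I+B^\top B$, in time $\widetilde O(\mathcal C_t(B))$.

This construction is correct w.h.p. for every $t$. We interleave the runs for $t=2,4,\dots,2^L$, each followed by one use of its solver, and keep the first to finish. It remains to exhibit one good value of $t$.

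Let $k$ attain the minimum in $\Psi=\Psi(B)$. Let $t$ be the least power of two with
$$t\ge\max\Big\{2,\ \frac1k\Big(d+\sum_{i\ge k}\sigma_i\Big)\Big\}.$$
Since $N=\widetilde O(d)$, we have $R=\widetilde O(k)$. The definition of $\Psi$ gives $k^2\le\Psi$, $kd\le\Psi$, and $k\sigma_i\le\Psi/i$ for $i\ge k$. Hence $tk^2=\widetilde O(\Psi)$. The term $m_i\min\{t,\sigma_i\}$ is at most $tk^2$ for $i<k$ and at most $\Psi$ for $i\ge k$. Thus $\mathcal C_t(B)=\widetilde O(\mathrm{nnz}(B)+\Psi)$. ∎

Ordinary row sampling, as in [LMP13, AKK+17], removes the restriction on the number of rows.

**Lemma 15.** *For any $B\in\mathbb R^{n\times d}$, we obtain a solver for $I+B^\top B$ in time $\widetilde O(n+\mathrm{nnz}(B)+\Psi(B))$.*

*Proof.* Let $b_p$ be the rows of $B$, and put $Q_w=B^\top B+w^2I$. We build solvers for $Q_w$ with $w=2^L,\dots,2,1$. For $w=2^L$, use Lemma 9 with $P=w^2I$.

Suppose we have a solver for $Q_{2w}$. The numbers $b_p^\top Q_{2w}^{-1}b_p$ are the squared row norms of $BQ_{2w}^{-1}[\,B^\top\ \ 2wI\,]$. They sum to at most $d$, and each is at least $\frac14b_p^\top Q_w^{-1}b_p$. So Lemma 8 gives overestimates of $\|Q_w^{-1/2}b_p\|^2$ with sum $O(d)$.

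Apply Lemma 7 with $\xi=1/2$, and let $B'$ consist of the sampled rows of $W^{1/2}B/w$. It has $\widetilde O(d)$ rows, and
$$\tfrac12Q_w\preceq w^2(I+B'^\top B')\preceq\tfrac32Q_w .$$
Therefore $1+\sigma_i(B')=O(1+\sigma_i(B))$. Also $m_i(B')\le m_i(B)$, so $\Psi(B')=O(\Psi(B))$. Lemmas 14 and 9 now give a solver for $Q_w$ in the stated time. This solver makes no calls to the earlier ones, so the costs of the stages add. ∎

*Proof of Theorem 5.* As in [AKK+17], assume we are given an estimate $\mu\in[\sigma_d(A)/2,\sigma_d(A)]$. Put $B=A/\mu$. Then $1+\sigma_i(B)\le3r_i$, so $\Psi(B)\le3\Phi_A(r)$. Moreover,
$$A^\top A\preceq\mu^2(I+B^\top B)\preceq2A^\top A .$$
Build the solver of Lemma 15. Starting from $x_0$, take $O(\log\epsilon^{-1})$ steps of Lemma 9 on the system $A^\top Ax=A^\top b$. ∎

The algorithm of Section 6 does not use $\mu$. It needs only an upper bound on $\kappa$, which enters through $L$.

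## 5 Analysis of Sampled Squaring

### 5.1 Proof of Lemma 11

We first study the recursion without sampling, one eigenvalue at a time. For $\lambda$ with real part $1$, define
$$y_0=\frac{\lambda}{t+\lambda},\qquad y_{j+1}=(1-\gamma)y_j(2-y_j),\qquad f_j=1-y_j .$$
We will measure errors against the weights
$$g_0=|y_0|,\qquad g_{j+1}=(1-\gamma)(1+|f_j|^2)g_j .$$

**Lemma 16.** *For $0\le j\le K$, we have $|y_j|\le cg_j$ and $g_j\le\min\{2^j|\lambda|/t,\ c/\gamma\}$. Moreover, $|f_K|\le1-\gamma/c$.*

*Proof.* We have $f_0=t/(t+\lambda)$ and $f_{j+1}=\gamma+(1-\gamma)f_j^2$. So $|f_j|\le1$ for all $j$, and $g_j\le2^jg_0\le2^j|\lambda|/t$.

Put $\Delta_j=1-|f_j|^2$. The identity
$$|\gamma+(1-\gamma)z|^2=\gamma+(1-\gamma)|z|^2-\gamma(1-\gamma)|1-z|^2,$$
applied with $z=f_j^2$, gives
$$\Delta_{j+1}=(1-\gamma)(1+|f_j|^2)\Delta_j+\frac{\gamma}{1-\gamma}|y_{j+1}|^2.\tag{6}$$
Also $\Delta_0\ge|y_0|^2$. Thus $\Delta_j\ge\gamma|y_j|^2$ for every $j$, and $\Delta_j/g_j$ is nondecreasing. Note that $(1-\gamma)^K\ge0.9$.

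Let $j_0$ be the first index with $|y_{j_0}|\ge1/4$, or $K$ if there is no such index.

*Before $j_0$.* For $j<j_0$ we have $|y_{j+1}|\ge\frac32|y_j|$, so $\sum_{j<j_0}|y_j|\le3/4$. For these $j$, both $|2-y_j|/2$ and $(1+|f_j|^2)/2$ lie in $[1-|y_j|,1]$. Since $\prod_{j<j_0}(1-|y_j|)\ge1/4$, it follows that
$$|y_j|,\ g_j\in\big[\tfrac15\,2^j|y_0|,\ 2^j|y_0|\big]\qquad\text{for }j\le j_0.\tag{7}$$
So $|y_j|\le5g_j$ and $g_j\le5|y_j|\le10$ in this range.

*At $j_0$.* We claim that $|y_{j_0}|\ge1/10$. This is clear unless $j_0=K$, and then it follows from (7) and $|y_0|\ge1/(2t)$. Consequently,
$$g_{j_0}\ge\frac1{50},\qquad \Delta_{j_0}\ge\frac{\gamma}{100},\qquad \frac{\Delta_{j_0}}{g_{j_0}}\ge\frac{\gamma}{50}.$$

*After $j_0$.* For $j\ge j_0$, monotonicity of $\Delta_j/g_j$ gives $g_j\le50\Delta_j/\gamma\le50/\gamma$. Also $g_j\ge0.9\,g_{j_0}$, so $|y_j|\le2\le112\,g_j$. Finally, (6) gives $\Delta_K\ge0.009\gamma$. Hence $|f_K|\le1-\Delta_K/2\le1-\gamma/250$. ∎

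*Proof of Lemma 11.* Let $Y_j,F_j,G_j$ be the results of applying $y_j,f_j,g_j$ to $H$. These matrices are real and normal, and they commute with one another and with their transposes. Each $G_j$ is positive definite. Define
$$\|E\|_j=\|G_j^{-1/2}EG_j^{-1/2}\|.$$
By Lemma 16, $\|Y_j\|_j\le c$ and $G_j\preceq(c/\gamma)P_{t/2^j}\preceq(c/\gamma)I$. The hypothesis therefore gives
$$\|G_j^{1/2}(W_j-I)G_j^{1/2}\|\le\delta.\tag{8}$$

Put $E_j=\hat Y_j-Y_j$ and $e_j=\|E_j\|_j$. The matrix $G_0^{1/2}Y_0^{-1}G_0^{1/2}$ is orthogonal, and $tH^{-1}+W_0=Y_0^{-1}+(W_0-I)$. By (8), $\hat Y_0$ exists and $e_0\le\delta/(1-\delta)\le2\delta$.

Subtracting the two recursions gives
$$E_{j+1}=(1-\gamma)\big[F_jE_j+E_jF_j-E_j^2-\hat Y_j(W_j-I)\hat Y_j\big].\tag{9}$$
To bound the linear part, let $V=(I+F_j^\top F_j)^{-1/2}$ and $E'=G_j^{-1/2}E_jG_j^{-1/2}$. Since $G_{j+1}=(1-\gamma)V^{-2}G_j$,
$$(1-\gamma)\|F_jE_j+E_jF_j\|_{j+1}=\left\|\begin{pmatrix}VF_j&V\end{pmatrix}\begin{pmatrix}E'&0\\0&E'\end{pmatrix}\begin{pmatrix}V\\F_jV\end{pmatrix}\right\|\le e_j .$$
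The inequality holds because $F_j$ is normal, so both outer factors have norm one.

For the other two terms of (9), note that $(1-\gamma)\|E\|_{j+1}\le\|E\|_j$ for every $E$. We have $\|E_j^2\|_j\le\|G_j\|e_j^2$. By (8), we also have $\|\hat Y_j(W_j-I)\hat Y_j\|_j\le\|\hat Y_j\|_j^2\,\delta$. Hence
$$e_{j+1}\le e_j+\frac c\gamma e_j^2+(c+e_j)^2\delta.\tag{10}$$

We show by induction that $e_j\le5c^2(j+1)\delta$. Since $5(j+1)\le1/\gamma$, this bound implies $e_j\le\gamma^2/(2c^2)$. The last two terms of (10) are then at most $c^2\delta$ and $4c^2\delta$, which completes the induction.

It follows that $\|E_K\|\le\|G_K\|e_K\le\gamma/(2c)$. Together with $\|F_K\|\le1-\gamma/c$, this proves the lemma. ∎

### 5.2 Proof of Lemma 12

The claim is trivial for $B=0$. Otherwise let $B=U\Sigma V^\top$ be a thin singular value decomposition. Put $w_i=\min\{1,\sigma_i/u\}$ and $w_{d+1}=0$, and let
$$\Lambda=\max_i m_iw_i,\qquad x_p=\sum_iw_iU_{pi}^2,\qquad z_q=\sum_iw_iV_{qi}^2 .$$
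Since $\sqrt{1+\sigma^2}\le1+\sigma$, we have $\tau_p(u)\le1/u+x_p$ for rows and $\tau_{n'+q}(u)\le1/u+z_q$ for columns.

If $\sigma_i>0$, some $i\times i$ submatrix is nonsingular, so $m_i\ge i$. Thus $w_i\le\Lambda/i$, and
$$\sum_p\tau_p(u)\le N/u+2\sum_iw_i\le N/u+O(L\Lambda).$$

The scores and the numbers $x_p,z_q$ are all at most one, so $\tau_p(u)\tau_{n'+q}(u)\le2/u+x_pz_q$. It remains to show that $\sum_{B_{pq}\ne0}x_pz_q=O(L\Lambda)$.

Write $x=\sum_i(w_i-w_{i+1})x^{(i)}$, where $x^{(i)}_p=\sum_{l\le i}U_{pl}^2$. The entries of $x^{(i)}$ lie in $[0,1]$ and sum to $i$. So $x^{(i)}$ is a convex combination of indicator vectors of sets of $i$ rows. Decompose $z$ in the same way. Bilinearity gives
$$\sum_{B_{pq}\ne0}x_p^{(i)}z_q^{(l)}\le m_{\max\{i,l\}}\le m_i+m_l .$$
The coefficients $w_i-w_{i+1}$ are nonnegative and sum to at most one. Setting $m_0=0$ and summing by parts, we get
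$$\sum_{B_{pq}\ne0}x_pz_q\le2\sum_i(w_i-w_{i+1})m_i=2\sum_iw_i(m_i-m_{i-1})\le2\Lambda\sum_i\frac{m_i-m_{i-1}}{m_i}.$$
The last sum is at most $1+\ln m_d=O(L)$. Multiplying by $u$ proves the lemma. ∎

## 6 Extension for Rescaled Features

We now prove Theorem 6. We decrease a regularizer while maintaining a scaling, a strategy also used in [JLM+23]. Each scaling is found by minimizing spectral potentials in logarithmic coordinates. Convexity in these coordinates is known for matrix norms [SO90, DET25]. Our potentials also satisfy a smoothness bound in the $\ell_\infty$ norm.

Normalize $\|A\|_F=1$. Let
$$M_\eta=A^\top A+\eta I,\qquad \alpha=17L^2,\qquad T=\mathrm{nnz}(A)+\Phi_A(r^*),$$
where $1/(2d\kappa)\le\eta\le1$. Call a positive diagonal matrix $D$ *good for $\eta$* if
$$D\preceq M_\eta\qquad\text{and}\qquad\sigma_{\alpha i}(AD^{-1/2})\le\alpha r_i^*\quad\text{for all }1\le i\le d/\alpha .$$

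**Lemma 17.** *Given $D$ that is good for $2\eta$, and a diagonal matrix $0\preceq D'\preceq4^LI$, we obtain a solver for $M_\eta+D'$ in time $\widetilde O(T)$.*

**Lemma 18.** *Given $D$ that is good for $2\eta$, we can w.h.p. compute a matrix that is good for $\eta$ in time $\widetilde O(T)$.*

*Proof of Theorem 6.* The identity is good for $1$. Halve $\eta$ repeatedly, using Lemma 18, until $\eta\le1/(d\kappa)\le\sigma_d(A)^2$. This takes $O(L)$ rounds. Lemma 17 gives a solver for the last $M_\eta$, which satisfies $A^\top A\preceq M_\eta\preceq2A^\top A$. Lemma 9 completes the proof. ∎

### 6.1 Proof of Lemma 17

Put $D''=D+\eta I+D'$ and $B=AD''^{-1/2}$. Since $D\preceq M_{2\eta}\preceq2M_\eta$,
$$M_\eta+D'\preceq D''^{1/2}(I+B^\top B)D''^{1/2}\preceq3(M_\eta+D').$$
By Lemmas 15 and 9, it suffices to show that $\Psi(B)=\widetilde O(\Phi_A(r^*))$.

The matrix $B$ has the same support as $A$, and its singular values are at most those of $AD^{-1/2}$. Let $k$ attain the minimum in $\Phi_A(r^*)$. We evaluate $\Psi(B)$ at $\alpha k$. For $\alpha k\le l\le d$, put $i=\lfloor l/\alpha\rfloor\ge k$. Then $l\le2\alpha i$, and cutting an $l\times l$ submatrix into blocks gives $m_l\le4\alpha^2m_i$. Also $1+\sigma_l(B)\le2\alpha r_i^*$. Hence
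$$(m_l+l\alpha k)(1+\sigma_l(B))\le8\alpha^3(m_i+ik)\,r_i^*,$$
as required. ∎

### 6.2 Proof of Lemma 18

For $z\in\mathbb R^d$, write $Z=\operatorname{diag}(z)$.

**Lemma 19.** *Let $M\succ0$, and let $g$ be smooth and positive on $(0,\infty)$. Suppose $h(\lambda)=\lambda g'(\lambda)$ satisfies $|h|\le\nu g$ and $0\le\lambda h'(\lambda)\le\nu|h(\lambda)|$. Then $f(z)=\operatorname{tr}g(e^ZMe^Z)$ is convex, and*
$$\nabla f=2\operatorname{diag}h(e^ZMe^Z),\qquad\|\nabla f\|_1\le2\nu f,\qquad x^\top\nabla^2f\,x\le12\nu^2\|x\|_\infty^2f .$$

*Proof.* Put $Q=e^ZMe^Z$ and $X=\operatorname{diag}(x)$. The first two derivatives of $Q$ in direction $x$ are
$$\dot Q=XQ+QX,\qquad \ddot Q=X^2Q+2XQX+QX^2 .$$
The first gives the gradient formula, and then $\|\nabla f\|_1\le2\operatorname{tr}|h(Q)|\le2\nu f$.

Work in an eigenbasis of $Q$, with eigenvalues $\lambda_p$. The Daleckii–Krein formula [Bha97, Chapter V] gives
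$$x^\top\nabla^2f\,x=\sum_pg'(\lambda_p)\ddot Q_{pp}+\sum_{p,q}\frac{g'(\lambda_p)-g'(\lambda_q)}{\lambda_p-\lambda_q}\dot Q_{pq}^2,$$
where a quotient with equal arguments means a derivative. We have $\dot Q_{pq}=(\lambda_p+\lambda_q)X_{pq}$ and $\ddot Q_{pp}=2\sum_q(\lambda_p+\lambda_q)X_{pq}^2$. Substituting and symmetrizing yields
$$x^\top\nabla^2f\,x=2\sum_{p,q}\theta_{pq}X_{pq}^2,\qquad\theta_{pq}=(\lambda_p+\lambda_q)\frac{h(\lambda_p)-h(\lambda_q)}{\lambda_p-\lambda_q}.$$
Since $h$ is nondecreasing, $\theta_{pq}\ge0$, and so $f$ is convex.

For the upper bound, suppose $\lambda_p\ge\lambda_q$ and put $a=\ln(\lambda_p/\lambda_q)$. On $[\lambda_q,\lambda_p]$ we have $|h|\le\bar h:=|h(\lambda_p)|+|h(\lambda_q)|$. Hence $h(\lambda_p)-h(\lambda_q)\le\min\{1,\nu a\}\bar h$. Also $(\lambda_p+\lambda_q)/(\lambda_p-\lambda_q)\le1+2/a$. We use the lemma only for $\nu\ge1$, which we assume, and then $\theta_{pq}\le3\nu\bar h$. Summing, with $\sum_qX_{pq}^2\le\|x\|_\infty^2$, gives the last claim. ∎

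**The potential.** Set $\nu=2L$ and
$$\phi(x)=\int_0^x\Big(\frac y{1+y}\Big)^{\nu}\frac{dy}y .$$
The function $h(x)=x\phi'(x)$ satisfies $xh'(x)=\nu h(x)/(1+x)$. Integrating shows that $h\le\nu\phi$ everywhere and that $\phi\le2h/\nu$ on $(0,1]$. Therefore
$$\phi(x)\le2^{-\nu}+\max\{0,\ln x\},\qquad\phi(x)\ge\frac1{e\nu}\quad\text{for }x\ge\nu.\tag{11}$$
Both $\lambda\mapsto\phi(\lambda/4^j)$ and $\lambda\mapsto\phi(1/\lambda)$ satisfy the hypotheses of Lemma 19.

For each $j=1,\dots,L$, we minimize
$$f(z)=\operatorname{tr}\phi\big(4^{-j}e^ZA^\top Ae^Z\big)+2^L\operatorname{tr}\phi\big((e^ZM_\eta e^Z)^{-1}\big)$$
over the box $\eta I\preceq e^{-2Z}\preceq I$. The sides of this box have length at most $L$, and $f\le2^{2L}$ on it.

Let $f_*$ be the minimum. Taking $e^{-2Z}=\eta I$ in (11) gives $f_*\le Ld+1$. We also have
$$f_*\le Li\qquad\text{whenever }2^j>r_i^*.\tag{12}$$
To see this, choose $C$ with $\sigma_d(AC)=1$ and $\sigma_i(AC)\le2^j$. Then $C^{-2}\preceq A^\top A\preceq I$. The entrywise maximum $e^{-2Z}=\max\{C^{-2},\eta I\}$ lies in the box and satisfies $e^{-2Z}\preceq M_\eta$. At most $i-1$ singular values of $Ae^Z$ exceed $2^j$, so (11) gives $f(z)\le L(i-1)+1$.

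**Minimizing it.** By Lemma 19,
$$\nabla f=2\operatorname{diag}\Big[\big(I-4^j(4^jI+e^ZA^\top Ae^Z)^{-1}\big)^\nu\Big]-2^{L+1}\operatorname{diag}\Big[(I+e^ZM_\eta e^Z)^{-\nu}\Big].$$
Both inverted matrices have the form $e^Z(M_\eta+D')e^Z$ with $0\preceq D'\preceq4^LI$, so Lemma 17 supplies solvers for them. Each diagonal lists the squared row norms of the $L$th power of a symmetric contraction. Lemma 8 with $\xi=1/(8\nu L)$ therefore gives, in time $\widetilde O(T)$, a vector $\tilde g$ with
$$\|\tilde g-\nabla f(z)\|_1\le\frac{f(z)+1}{4L}.$$

We take Frank–Wolfe steps [FW56]. Let $v$ minimize $\langle\tilde g,v\rangle$ over the box, and put $z^+=z+\zeta(v-z)$ with $\zeta=1/(48\nu^2L^2)$. Comparing $v$ with a minimizer of $f$ and using convexity gives
$$\langle\nabla f(z),v-z\rangle\le f_*-f(z)+\tfrac14(f(z)+1).$$
Since $\|\nabla f\|_1\le2\nu f$, we have $f\le2f(z)$ along the step. The second-order Taylor remainder is thus at most $12\nu^2\zeta^2L^2f(z)=\zeta f(z)/4$. Hence
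$$f(z^+)\le(1-\zeta/2)f(z)+\zeta(f_*+\tfrac14).$$
After $O(L/\zeta)=O(L^5)$ steps, $f(z)\le2f_*+1$. Let $D_j=e^{-2Z}$ at this point.

**Combining the scalings.** The second trace in $f$ is at most $(2Ld+3)2^{-L}<1/(e\nu)$. By (11), this forces $D_j\preceq\nu M_\eta$. So the matrix
$$\bar D=\frac1{\nu L}\sum_{j=1}^LD_j$$
satisfies $\bar D\preceq M_\eta$.

Fix $i\le d/\alpha$, and choose $j$ with $r_i^*<2^j\le2r_i^*$. By (12), run $j$ ends with $f(z)\le3Li$. By (11), at most $3e\nu Li<\alpha i$ singular values of $AD_j^{-1/2}$ are as large as $2^j\sqrt\nu$. Since $\bar D\succeq D_j/(\nu L)$,
$$\sigma_{\alpha i}(A\bar D^{-1/2})\le2^j\nu\sqrt L\le\alpha r_i^* .$$
Thus $\bar D$ is good for $\eta$. We used $\mathrm{poly}(L)$ gradient estimates, so the total time is $\widetilde O(T)$. ∎
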